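\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}

\title{The Price of a Stuffed Vote:\\ A Short Proof of the Ballot Stuffing Equilibrium Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the plebiscite Ballot Stuffing Game, one player spends a positive budget on placing votes in $J$ booths, at strictly convex, differentiable, increasing costs that vanish at zero. An opponent cancels the votes in $K<J$ booths, and the payoff is the expected number of votes that survive. Shah, Nair, Manjunath and Mandayam found a Nash equilibrium of this game by applying the KKT conditions and Farkas' lemma to a program with more than $\binom JK$ constraints. We give a short elementary proof of their theorem under the same hypotheses, together with all the structural results on which it rests. A scaling argument yields one inequality, and three substitutions into it give the structure of the optimal allocation. No multiplier, separation or minimax theorem is used.
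\end{abstract}

\section{Introduction}

Colonel Blotto games model opponents who divide limited resources among several battlefields. In the \emph{Ballot Stuffing Game} of \citet{Shah}, the battlefields are polling booths. A party pays to add fraudulent votes, and an election authority cancels them wherever it posts an inspector. The main result of that paper, its Theorem~2, concerns a plebiscite with strictly convex, differentiable costs, in which the payoff is the expected number of surviving votes. It gives an equilibrium in which the party plays its max--min allocation. The authority randomizes over the most heavily stuffed booths, leaving each uninspected with probability proportional to its marginal cost.

Most of the work lies in finding the structure of the max--min allocation. The original proof first establishes uniqueness and a tie among the largest coordinates. It then attaches a Lagrange multiplier to each of the $\binom JK$ deployments of inspectors, and analyzes the KKT system in both directions. Farkas' lemma supplies the multipliers and the mixed strategy. Finally, a change of variables reduces the party's best response to water-filling.

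Our proof uses the fact that scaling an allocation scales the number of surviving votes. This lets us write down the marginal price of a surviving vote as an explicit ratio, and the structure follows from three substitutions into a single inequality. One tangent-line estimate then gives the equilibrium, the uniqueness of the optimal allocation and the sufficiency of the structural conditions together. The only outside facts needed are that a continuous function attains its maximum on a compact set and that a strictly convex function lies above its tangents.

The original is the only earlier proof of the theorem that we know of, but there is closely related work. In wireless power control, \citet{Khan} study the same max--min problem for exponential costs and show that the largest coordinates tie. For those costs, \citet{Yaylali} give a capped water-filling formula through Lagrangian duality. \citet{Emadi} use perturbation arguments to find a similar structure in additive security games with linear constraints. The scaling device is familiar from other problems with concave homogeneous objectives, such as optimal experimental design \citep{Pukelsheim}. We construct the mixed strategy by the systematic sampling of \citet{Madow}, known in security games as comb sampling \citep{Tsai}. The slope conditions and inspection probabilities are due to \citet{Shah}. So is the idea of raising all the largest coordinates together, which they use to interpret their conditions and which here becomes a step of the proof.

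\section{Model and Notation}

Fix integers $0\le K<J$ and a budget $G>0$, and write $[J]=\{1,\dots,J\}$. Stuffing $t\ge0$ votes in booth $j$ costs $g_j(t)$. As in \citet{Shah}, each $g_j$ is strictly convex, increasing and differentiable (from the right at $0$), with $g_j(0)=0$. Hence $g_j'(0)\ge0$, $g_j'(t)>0$ for $t>0$, and $g_j(t)\to\infty$ as $t\to\infty$. A stuffing vector $z\in\R_+^J$ is \emph{feasible} if
\[
\Gamma(z):=\sum_{j=1}^J g_j(z_j)\le G.
\]
The feasible vectors form a compact set.

\subsection*{The Ballot Stuffing Game}

\begin{definition}
The party $P_1$ chooses a feasible $z$, and the authority $P_A$ simultaneously chooses a set $I\subseteq[J]$ of $K$ booths. The party maximizes, and the authority minimizes,
\[
u(z,I):=\sum_{j\notin I}z_j .
\]
When $I$ is drawn from a distribution $q$, the payoff is the expectation, written $u(z,q)$.
\end{definition}

This is the payoff that \citet{Shah} adopt for the plebiscite and use in proving their theorem. Section~\ref{sec:discussion} relates it to the probability of winning the election.

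\section{Plebiscite Model}

We first describe the party's optimal allocation when it has to move first, and then turn to simultaneous play. The three supporting statements are proved in full in the Appendix.

\subsection{A Stackelberg variation}

If $P_A$ sees $z$ before choosing, the number of surviving votes is
\[
F(z):=\min_{|I|=K}u(z,I),
\]
the sum of the $J-K$ smallest coordinates of $z$. As a minimum of finitely many linear functions, $F$ is continuous and concave, and $F(tz)=tF(z)$ for $t\ge0$. The leader's problem is
\begin{equation}
\text{maximize } F(z)\quad\text{over } z\in\R_+^J \text{ with } \Gamma(z)\le G.
\tag{Leader-Opt}\label{eq:leader}
\end{equation}
The program (Leader-Opt-Std) of \citet{Shah} is the same problem, with an extra variable for the value of $F$.

\begin{lemma}[\textbf{Price inequality}]\label{lem:price}
Problem \eqref{eq:leader} has a solution. Let $z$ be any solution, and put $c_j:=g_j'(z_j)$. Then $F(z)>0$ and $\Gamma(z)=G$. The ratio $\theta:=(c\cdot z)/F(z)$ is positive, and
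\begin{equation}\label{eq:price}
c\cdot x\ \ge\ \theta F(x)\qquad\text{for all }x\in\R_+^J .
\end{equation}
\end{lemma}

In words, if votes were sold at the fixed prices $c_j$, no allocation would pay less per surviving vote than $z$ does.

For a non-zero $z\in\R_+^J$, partition the booths into
\[
A_z=\{j: z_j=\|z\|_\infty\},\qquad
B_z=\{j: 0<z_j<\|z\|_\infty\},\qquad
C_z=\{j: z_j=0\}.
\]
When $|A_z|>K$, the \emph{structure slope} of $z$ is the positive number
\[
\theta_z:=\frac{\sum_{j\in A_z}g_j'(z_j)}{|A_z|-K}.
\]
Call a non-zero $z\in\R_+^J$ \emph{balanced} if $|A_z|>K$, $\Gamma(z)=G$, and
\begin{equation}\label{eq:slopes}
g_j'(z_j)\le\theta_z\ \text{ on }A_z,\qquad
g_j'(z_j)=\theta_z\ \text{ on }B_z,\qquad
g_j'(z_j)\ge\theta_z\ \text{ on }C_z .
\end{equation}
These are the sum, slope order and structure slope conditions of \citet{Shah}.

\begin{theorem}[\textbf{Structure of an optimum}]\label{thm:structure}
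Every solution of \eqref{eq:leader} is balanced.
\end{theorem}

The proof substitutes into \eqref{eq:price} three small modifications of the solution $z$: moving all of $A_z$ together, lowering one stuffed booth, and raising one booth outside $A_z$. The converse is part of Theorem~\ref{thm:main}.

\subsection{Nash equilibrium under the Plebiscite model}

For a balanced $z$, define the inspection probabilities
\begin{equation}\label{eq:p}
p_j:=1-\frac{g_j'(z_j)}{\theta_z}\quad(j\in A_z),\qquad p_j:=0\quad(j\notin A_z).
\end{equation}
They lie in $[0,1]$ by \eqref{eq:slopes}, and they sum to $K$ by the definition of $\theta_z$. A distribution $q$ on the $K$-element subsets of $A_z$ is \emph{consistent} with $z$ if it inspects each booth $j$ with probability $p_j$.

\begin{lemma}[\textbf{Systematic sampling}]\label{lem:sampling}
Every balanced vector has a consistent distribution.
\end{lemma}

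We can now prove the main theorem of \citet{Shah}. With Lemma~\ref{lem:sampling}, the statement below also covers their Theorem~1 and their Lemmas~1 and~2.

\begin{theorem}[\textbf{Nash equilibrium}]\label{thm:main}
Problem \eqref{eq:leader} has a unique solution $z^*$, and a vector is balanced if and only if it equals $z^*$. For every distribution $q^*$ consistent with $z^*$, the pair $(z^*,q^*)$ is a Nash equilibrium of the Ballot Stuffing Game.
\end{theorem}

\begin{proof}
A balanced vector exists by Lemma~\ref{lem:price} and Theorem~\ref{thm:structure}. Let $z$ be any balanced vector, and let $q$ be any distribution consistent with it; one exists by Lemma~\ref{lem:sampling}. Since $q$ always cancels $K$ largest coordinates of $z$, we have $u(z,q)=F(z)$. Thus $q$ is a best response to $z$.

By \eqref{eq:slopes} and \eqref{eq:p}, $\theta_z(1-p_j)\le g_j'(z_j)$ for all $j$, with equality whenever $z_j>0$. For every feasible $x\ne z$, therefore,
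\begin{align*}
\theta_z\bigl(u(x,q)-u(z,q)\bigr)
&=\sum_j\theta_z(1-p_j)(x_j-z_j)\\
&\le\sum_j g_j'(z_j)(x_j-z_j)\ <\ \Gamma(x)-\Gamma(z)\ \le\ 0 .
\end{align*}
The last two steps use strict convexity and $\Gamma(z)=G$. So $z$ is a best response to $q$, and by averaging no randomized deviation does better. Hence $(z,q)$ is a Nash equilibrium.

The same estimate gives $F(x)\le u(x,q)<u(z,q)=F(z)$. So the arbitrary balanced vector $z$ is the unique solution of \eqref{eq:leader}, which proves the remaining claims.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

The explicit ratio $\theta=(c\cdot z)/F(z)$ replaces the whole system of multipliers in the original argument. The tie among at least $K+1$ booths comes from the same equation that identifies $\theta$ with the structure slope. Uniqueness and sufficiency come from the equilibrium estimate, so they need no separate proofs.

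We close with a comment on the payoff, which plays no part in the proof. \citet{Shah} motivate $u$ through the winning probability $H(u)=\Pr(X+u>0)$, where $X$ is the party's margin in honest votes. Since $H$ is non-decreasing, $z^*$ is also an optimal leader's strategy for the payoff $H(u)$. If $H$ is concave on $[0,\infty)$, then $(z^*,q^*)$ remains an equilibrium too. Indeed, Jensen's inequality gives
\[
\mathsf E_{I\sim q^*}H(u(x,I))\le H(u(x,q^*))\le H(F(z^*))\le H(u(z^*,I'))
\]
for all feasible $x$ and all $K$-sets $I'$, and $H(F(z^*))$ is the payoff at $(z^*,q^*)$.

For general $H$ the two payoffs cannot be interchanged. Take $J=2$, $K=1$, $g_j(t)=t^2$ and $G=2$, so that $z^*=(1,1)$ and $q^*$ is uniform. Let $X$ be Gaussian with mean $-1.2$ and standard deviation $0.1$. Against $q^*$, the vector $z^*$ wins with probability below $0.03$, while $(\sqrt2,0)$ wins with probability above $0.48$. The theorem must therefore be read, here as in the original proof, as a statement about expected surviving votes.

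\appendix
\section{Technical Appendix}

\subsection{Proof of Lemma~\ref{lem:price}}

A solution exists by compactness; let $z$ be any solution. Small positive constant vectors are feasible, so $F(z)>0$. Hence $z\ne0$, $c\cdot z>0$ and $\theta>0$. Also $\Gamma(z)=G$, since otherwise $(1+\varepsilon)z$ would be feasible and better for small $\varepsilon>0$.

Suppose that $c\cdot x<\theta F(x)$ for some $x\in\R_+^J$. After multiplying $x$ by a suitable positive number, we have
\[
c\cdot x\ <\ c\cdot z\ =\ \theta F(z)\ <\ \theta F(x).
\]
Now move from $z$ to $z+\varepsilon(x-z)\in\R_+^J$, with $\varepsilon>0$ small. The cost $\Gamma$ falls, because its right derivative at $\varepsilon=0$ is $c\cdot(x-z)<0$. By concavity, the new value of $F$ is at least $(1-\varepsilon)F(z)+\varepsilon F(x)>F(z)$. This contradicts the optimality of $z$. \qed

\subsection{Proof of Lemma~\ref{lem:sampling}}

The construction is that of \citet{Madow}. Partition $[0,K)$ into half-open intervals $L_j$ of lengths $p_j$, for $j\in A_z$. Draw $T$ uniformly from $[0,1)$, and inspect booth $j$ if $L_j$ contains one of the $K$ points $T+k$, $k=0,\dots,K-1$. Since $p_j\le1$, no interval contains two of these points. So exactly $K$ booths are inspected, and booth $j$ is inspected with probability $\sum_k\operatorname{length}\bigl(L_j\cap[k,k+1)\bigr)=p_j$. \qed

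\subsection{Proof of Theorem~\ref{thm:structure}}

Let $z$, $c$ and $\theta$ be as in Lemma~\ref{lem:price}, so that $z\neq0$ and $\Gamma(z)=G$. Subtracting $c\cdot z=\theta F(z)$ from \eqref{eq:price} gives
\[
c\cdot(x-z)\ \ge\ \theta\bigl(F(x)-F(z)\bigr)\qquad\text{for all }x\in\R_+^J .
\]
We obtain $x$ from $z$ in three ways, each time with $s>0$ small.
\begin{enumerate}
\item \emph{Add $\pm s$ to every coordinate in $A_z$.} These coordinates remain the largest, so $F$ changes by $\pm sm$, where $m=\max(|A_z|-K,0)$. The two signs together give $\sum_{j\in A_z}c_j=\theta m$. The left side is positive, so $|A_z|>K$ and $\theta=\theta_z$.

\item \emph{Subtract $s$ from one coordinate $j\in A_z\cup B_z$.} Then $F$ falls by at most $s$, so $c_j\le\theta$.

\item \emph{Add $s$ to one coordinate $j\in B_z\cup C_z$.} Since $|A_z|>K$, this coordinate stays outside the $K$ largest. Then $F$ rises by $s$, so $c_j\ge\theta$.
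\end{enumerate}
Together these give \eqref{eq:slopes}, so $z$ is balanced. \qed

\end{document}
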